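\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rvol}{rvol}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}

\title{Sharp approximation thresholds for column subset selection:\\
two for the norm, four for the stable rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well several criteria for choosing $k$ columns of a real
matrix can be approximated in polynomial time. The minimal two-norm can be
approximated within a factor of $2$, the maximal stable rank within
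$4+\epsilon$, and the minimal Schatten $4$-norm within $2^{1/4}$. None of the
constants $2$, $4$ and $2^{1/4}$ can be lowered unless $P=NP$. We also show that
it is NP hard to approximate the maximal relative volume within $c^k$ for any
$c<2\sqrt e$. For every $p>2$ we exclude a polynomial time approximation scheme
for the Schatten $p$-norm, the $p$-stable rank and the Schatten $p$-norm
condition numbers, cases left open by Ipsen and Saibaba. All lower bounds come
from one reduction. It is NP hard to tell whether a matrix has $k$ orthonormal
columns, or whether the squared singular values of any $k$ columns are
essentially at least as spread out as the Marchenko--Pastur law.
\end{abstract}

\section{Introduction}
How close can a polynomial time algorithm come to the best $k$ columns $C$ of a
matrix $A\in\R^{m\times n}$? The answer depends on the criterion that ranks the
submatrices. Ipsen and Saibaba \cite{IS}, building on \c{C}ivril and
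Magdon-Ismail \cite{CM09}, proved that the criteria in Table~\ref{tab} are NP
hard to optimize, and that several of them stay hard up to a small factor.
Their factors come from a single pair of non-orthogonal columns.

We control the whole spectrum of every submatrix instead. This gives larger
factors for all criteria in Table~\ref{tab}. For three of them we give
algorithms that match the new factors, for arbitrary $A$ and $k$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}\hline
Quantity & Criterion & Factor in \cite{IS} & NP hard below & Algorithm\\
\hline\hline
Norm & $\min\|C\|_2$ & $2/\sqrt3$ & $2$ (Thm.~\ref{t_norm})
  & $2$ (Thm.~\ref{t_alg2})\\
 & $\min\|C\|_{(4)}$ & -- & $2^{1/4}$ (Thm.~\ref{t_norm})
  & $2^{1/4}$ (Thm.~\ref{t_alg4})\\
 & $\min\|C\|_{(p)}$ & -- & $m_p^{1/p}$ (Thm.~\ref{t_norm}) &\\
Stable rank & $\max\sr(C)$ & $4/3$ & $4$ (Thm.~\ref{t_sr})
  & $4+\epsilon$ (Thm.~\ref{t_algsr})\\
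 & $\max\sr_{(p)}(C)$ & -- & $2^p$ (Thm.~\ref{t_sr}) &\\
Relative volume & $\max\rvol(C)$ & $\sqrt2$
  & $c^k$, $c<2\sqrt e$ (Thm.~\ref{t_rvol}) &\\
Condition no. & $\min\kappa_2,\ \kappa_F,\ \kappa_D$ & at most $\sqrt2$
  & any constant (Thm.~\ref{t_cond}) &\\
 & $\min\kappa_{(p)},\ \kappa_{D,p}$ & --
  & any constant (Thm.~\ref{t_cond}) &\\ \hline
\end{tabular}
\caption{Approximation factors. Here $p>2$, and $m_p>1$ is defined in
(\ref{e_mp}). A dash means that \cite{IS} treats exact optimization only.}
\label{tab}
\end{table}

\subsection{Complexity theory}
Inputs are rational and time is counted in bit operations. An algorithm
approximates a criterion \emph{within a factor} $\rho\ge1$ if its output has
value at most $\rho$ times the minimum, or at least $1/\rho$ times the maximum.
We call a task NP hard if a polynomial time algorithm for it implies $P=NP$.
Hardness for one constant $\rho>1$ excludes a polynomial time approximation
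scheme (PTAS).

Our algorithms are deterministic. To \emph{guess} an object means to try
polynomially many candidates and keep the best outcome. We minimize the convex
function
\[
\lambda(x)\equiv\Big\|\sum_i x_ia_ia_i^T\Big\|_2,
\]
where $a_i$ are the columns of $A$, over rational polytopes. The ellipsoid
method returns, in polynomial time, a rational point of the polytope that is
optimal up to a prescribed additive error \cite{GLS}.

\subsection{Overview}
We treat the two-norm and Schatten norms (Section~\ref{s_norm}), stable ranks
(Section~\ref{s_sr}), the relative volume (Section~\ref{s_rvol}) and condition
numbers (Section~\ref{s_cond}). The tools come afterwards: the reduction
(Section~\ref{s_red}), a spectral inequality used in its analysis
(Section~\ref{s_free}), and a rounding procedure (Section~\ref{s_round}).

\subsection{Contributions}
\begin{enumerate}
\item We find the exact approximation thresholds of two-norm minimization,
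stable rank maximization and Schatten $4$-norm minimization.
\item We exclude a PTAS for the Schatten $p$-norm, the $p$-stable rank and the
Schatten $p$-norm condition numbers, for all real $p>2$.
\item We raise the hardness factor for the relative volume to $c^k$, for every
$c<2\sqrt e\approx3.297$.
\item We prove one hardness theorem for all convex functions of the squared
singular values (Theorem~\ref{t_gap}).
\end{enumerate}
For the rows of Table~\ref{tab} with an empty last column we prove lower bounds
only, and we do not claim that they are sharp.

\subsection{Roadmap}
\paragraph{Lower bounds.}
From an instance of Label Cover we build a $k\times n$ matrix with unit-norm
columns. A \emph{yes instance} has $k$ orthonormal columns. For a \emph{no
instance} we argue in two steps.
\begin{enumerate}
\item Any $k$ columns have almost the same singular values as a Gaussian matrix
with weakly correlated entries. The covariance depends on the chosen columns.
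\item Whatever the covariance, the limiting spectrum is at least as spread out
as the Marchenko--Pastur law $\nu$.
\end{enumerate}
Hence, for a fixed convex $f$, the average of $f(\sigma_j(C)^2)$ cannot fall
noticeably below $\int f\,d\nu$. Each criterion then needs only a choice of $f$.

\paragraph{Algorithms.}
Weights $x_i\in[0,1]$ with $\lambda(x)\le\alpha^2$, on columns of norm at most
$\beta$, can be rounded to distinct columns with two-norm at most
$\alpha+\beta$. Both $\alpha$ and $\beta$ can be bounded by the optimum, which
explains the factor $2$. For the stable rank, the rounding must also keep track
of how many columns of each length it selects.

\subsection{Literature}
\paragraph{Hardness.}
The factor $2/\sqrt3$ goes back to \cite{CM09}. For the norms and stable ranks
we know of no larger factors than those in \cite{IS}. Label Cover and Hadamard
matrices are used in \cite{CM13} to show that the volume is hard to approximate
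within $c^k$ for some $c>1$. That bound carries over to the relative volume,
because $\rvol(C)\le\vol(C)$ for unit-norm columns. Our constraints on many
vertices and their list decoding follow Feige \cite{Feige}.

\paragraph{Columns with small norm.}
Interlacing families and multivariate barrier functions are due to Marcus,
Spielman and Srivastava \cite{MSS}, whose existence theorem has the same form
$(\alpha+\beta)^2$ as our rounding bound. Efficient selection procedures of this
type appear in \cite{MSS3,Rav}, with guarantees in terms of the spectrum of $A$
rather than the best submatrix. In experimental design, relaxations are rounded
with conditioned product distributions in \cite{NST}, and with interlacing
polynomials, allowing repeated columns, in \cite{LWZ}. Polynomial time
algorithms for the Kadison--Singer problem were found in \cite{EJ,JSS,Kat}.
They lose constant factors, which we cannot afford here.

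\paragraph{Gaussian matrices.}
We use the comparison between Gaussian and free matrices of Bandeira,
Boedihardjo and van Handel \cite{BBH}. The factorization in
Section~\ref{s_free} is a variant of the balanced polar decomposition in
\cite{AEK}, and the last step there is the cut criterion of \cite{KN}.

\subsection{Assumptions}
Let $1\le k\le\rank(A)$. For an index set $S$, the matrix $A_S$ consists of the
columns $a_i$ with $i\in S$, and $x(S)\equiv\sum_{i\in S}x_i$. A submatrix $C$
with $k$ columns has singular values $\sigma_1(C)\ge\dots\ge\sigma_k(C)\ge0$.
We write $t_+\equiv\max\{t,0\}$.

The Marchenko--Pastur law $\nu$ has density $\frac1{2\pi}\sqrt{(4-x)/x}$ on
$(0,4)$. It is the law of $s^2$ when $s$ has the semicircle law on $[-2,2]$. It
has mean $1$, and
\begin{equation}\label{e_mp}
m_p\equiv\int x^{p/2}\,d\nu
=\frac{\Gamma(p+1)}{\Gamma(\frac p2+1)\,\Gamma(\frac p2+2)},\qquad
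\int\ln x\,d\nu=-1,\qquad \int\frac{d\nu}{x}=\infty .
\end{equation}
Our hard instances have $m=k$. Zero rows can be added freely, so all lower
bounds also hold in the range $k\le m/3$ of \cite{IS}.

\section{Two-norm and Schatten $p$-norms}\label{s_norm}
We prove lower bounds for all $p>2$ (Section~\ref{s_norm1}), and match them for
the two-norm (Section~\ref{s_norm2}) and for $p=4$ (Section~\ref{s_norm3}).
The Schatten $p$-norm is $\|C\|_{(p)}\equiv(\sum_j\sigma_j(C)^p)^{1/p}$, so that
$\|C\|_{(2)}=\|C\|_F$ and $\|C\|_{(\infty)}=\|C\|_2$.

\subsection{Inapproximability}\label{s_norm1}
As $p$ grows from $2$ to $\infty$, the number $m_p^{1/p}$ increases strictly
from $1$ to $2$. In particular $m_4=2$.

\begin{theorem}\label{t_norm}
Approximating the minimal two-norm within a constant $\rho<2$ is NP hard. For
real $p>2$, so is approximating the minimal Schatten $p$-norm within a constant
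$\rho<m_p^{1/p}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t_gap} in Section~\ref{s_red} with $f(x)=(x-\rho^2)_+$ and
$\theta=0$. A yes instance has a submatrix of two-norm $1$, and in a no instance
all submatrices have $\|C\|_2>\rho$. For the Schatten norm take $f(x)=x^{p/2}$
and $\theta=\rho^p$. A yes instance attains $k^{1/p}$, and in a no instance
$\|C\|_{(p)}>\rho k^{1/p}$ for all $C$.
\end{proof}

\subsection{An optimal algorithm for the two-norm}\label{s_norm2}

\begin{theorem}\label{t_alg2}
The minimal two-norm can be approximated within a factor of $2$ in polynomial
time.
\end{theorem}

\begin{proof}
Let $\tau$ be the minimum. The case $\tau=0$ is trivial. Otherwise guess the
largest column norm $\beta_0$ of an optimal submatrix, so $0<\beta_0\le\tau$,
and delete all longer columns of $A$. Minimize $\lambda$ over
$\{x\in[0,1]^n:\sum_ix_i=k\}$ with additive error $\beta_0^2/(4k)$, and multiply
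the result by $1-\frac1{2k}$. This gives $x$ with
\[
\sum_ix_i=k-\tfrac12,\qquad \lambda(x)\le\big(1-\tfrac1{4k}\big)\tau^2 .
\]
Let $\alpha$ and $\beta$ be rational upper bounds for $\sqrt{\lambda(x)}$ and
$\beta_0$ with relative error at most $\frac1{16k}$. Lemma~\ref{l_round} in
Section~\ref{s_round}, with $J=1$, selects $k$ columns with
\[
\|C\|_2\le\alpha+\beta\le
\big(2-\tfrac1{8k}\big)\big(1+\tfrac1{16k}\big)\tau\le2\tau.\qedhere
\]
\end{proof}

\subsection{An optimal algorithm for the Schatten $4$-norm}\label{s_norm3}
Here two standard devices suffice: a convex quadratic relaxation as in
\cite{Sku}, and pipage rounding \cite{AS}.

\begin{theorem}\label{t_alg4}
The minimal Schatten $4$-norm can be approximated within a factor of $2^{1/4}$
in polynomial time.
\end{theorem}

\begin{proof}
Define
\[
F(x)\equiv\sum_{i\ne l}(a_i^Ta_l)^2x_ix_l+\sum_i\|a_i\|_2^4x_i,\qquad
Q(x)\equiv\Big\|\sum_ix_ia_ia_i^T\Big\|_F^2+\sum_i\|a_i\|_2^4x_i .
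\]
Then $F\le Q$. At the indicator vector of $S$ we have $F=\|A_S\|_{(4)}^4$ and
$Q\le2\|A_S\|_{(4)}^4$. Minimize the convex quadratic $Q$ exactly over
$\{x\in[0,1]^n:\sum_ix_i=k\}$ \cite{KTK}. If $x$ is not integral, it has two
fractional entries $x_i$ and $x_l$. Since $F$ is concave in the direction
$e_i-e_l$, we can move along this line until one of the two is integral, without
increasing $F$. After at most $n$ moves we have $k$ columns for which
$\|C\|_{(4)}^4$ is at most twice the minimum.
\end{proof}

\section{Stable rank}\label{s_sr}
We prove a lower bound for all $p\ge2$ (Section~\ref{s_sr1}) and match it for
$p=2$ (Section~\ref{s_sr2}). The $p$-stable rank of $C\ne0$ is
$\sr_{(p)}(C)\equiv\|C\|_{(p)}^p/\|C\|_2^p$, with $\sr_{(p)}(0)\equiv0$. The
stable rank is $\sr\equiv\sr_{(2)}$.

\subsection{Inapproximability}\label{s_sr1}

\begin{theorem}\label{t_sr}
For real $p\ge2$, approximating the maximal $p$-stable rank within a constant
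$\rho<2^p$ is NP hard. For the stable rank this covers every $\rho<4$.
\end{theorem}

\begin{proof}
Choose $0<s<2$ and a positive integer $M$ with $1+Ms^{-p}<(1+M)/\rho$. Take $A$
from Theorem~\ref{t_gap} with $f(x)=(x-s^2)_+$ and $\theta=0$, and ask for
$(1+M)k$ columns of $\diag(A,I_{Mk})$. In a yes instance, orthonormal columns
attain the value $(1+M)k$.

In a no instance, every selection $C$ contains at least $k$ columns of $A$, so
$\|C\|_2>s$. The columns from $A$ account for at most $k$ nonzero singular
values. The others account for at most $Mk$ singular values, all equal to $1$.
Hence $\sr_{(p)}(C)\le k+Mks^{-p}<(1+M)k/\rho$.
\end{proof}

\subsection{An optimal algorithm for the stable rank}\label{s_sr2}
When the columns have different lengths, the rounding must preserve the
Frobenius norm as well as the number of columns.

\begin{theorem}\label{t_algsr}
For every fixed $\epsilon>0$, the maximal stable rank can be approximated within
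a factor of $4+\epsilon$ in polynomial time.
\end{theorem}

\begin{proof}
Fix a small rational $\eta>0$. The constants in $O(\eta)$ below are absolute.
Choose integers $J$ and $K$ with $\sum_{l>J}(1+\eta)^{1-l}\le\eta$ and
$\eta K\ge2J$. If $k\le K$, try all submatrices. Otherwise let $S_*$ be optimal,
with indicator vector $x^*$, and put
\[
\tau\equiv\|A_{S_*}\|_2,\qquad \omega\equiv\|A_{S_*}\|_F^2,\qquad
w_i\equiv\|a_i\|_2^2 .
\]
\begin{enumerate}
\item \emph{Guessing.} Guess the set $S_0$ of the $K$ longest columns in $S_*$.
Let $\beta_0$ be the smallest norm among them, and delete all columns outside
$S_0$ with norm above $\beta_0$. If $\beta_0=0$, then $S_0$ together with zero
columns is optimal, so let $\beta_0>0$. We have $\beta_0\le\tau$ and
$K\beta_0^2\le\omega$. Fix a rational $\beta\in[\beta_0,(1+\eta)\beta_0]$. Guess
a rational $\omega_0\in[\omega/(1+\eta),\omega]$. This is possible because
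$\omega$ is within a factor $k$ of $\max_{i\in S_0}w_i$.

\item \emph{Relaxation.} The polytope
\[
\mathcal P\equiv\Big\{x\in[0,1]^n:\ \sum_ix_i=k,\quad \sum_iw_ix_i\ge\omega_0,
\quad x_i=1\text{ for }i\in S_0\Big\}
\]
contains $x^*$. Compute $x^0\in\mathcal P$ with $\lambda(x^0)\le(1+\eta)\tau^2$.
Try all $k$-element sets that differ from $\{i:x_i^0\ge1/2\}$ in at most $4K$
elements. If $\|x^0-x^*\|_1\le2K$, this finds $S_*$.

Otherwise the midpoint of $x^0$ and $x^*$ satisfies
$\sum_i\min\{x_i,1-x_i\}\ge K$. This constraint becomes linear with $n$
auxiliary variables. A second minimization therefore gives $x\in\mathcal P$ that
satisfies it and has $\lambda(x)\le(1+2\eta)\tau^2$. Put
$x_i'\equiv\min\{1,(1+\eta)x_i\}$. Since
$x_i'\ge x_i+\eta\min\{x_i,1-x_i\}$,
\begin{equation}\label{e_slack}
\sum_ix_i'\ge k+2J,\qquad \lambda(x')\le(1+O(\eta))\tau^2 .
\end{equation}

\item \emph{Rounding.} Divide the nonzero columns outside $S_0$ into the classes
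\[
I_l\equiv\{i\notin S_0:(1+\eta)^{-l}\beta<\|a_i\|_2\le(1+\eta)^{1-l}\beta\},
\qquad l\ge1 .
\]
We replace the weights $x_i'$ by zeros and ones with Lemma~\ref{l_round}. In
each application, $B$ is the weighted sum of the $a_ia_i^T$ over the columns
that are not being rounded, with their current weights.

First treat the nonempty classes with $l>J$ one at a time, and select
$\lceil x'(I_l)\rceil$ columns from $I_l$. Each step raises the bound on
$\sqrt\lambda$ by $(1+\eta)^{1-l}\beta$, so the total increase is at most
$\eta\beta$. Then treat the classes with $l\le J$ in a single application, and
select $\lceil x'(I_l)\rceil-2$ columns from $I_l$. Classes for which this
number is not positive are discarded beforehand. This step raises the bound by
$\beta$.

Let $S'$ consist of the selected columns, $S_0$, and all zero columns. By
(\ref{e_slack}), $|S'|\ge k$ and $\|A_{S'}\|_2\le(2+O(\eta))\tau$.

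\item \emph{Output.} Let $C$ consist of the $k$ longest columns in $S'$. Define
weights $y_i\in[0,1]$ on $S'$ that equal $1$ on $S_0$, vanish on zero columns,
and sum to $\min\{x(I_l),|S'\cap I_l|\}$ on $S'\cap I_l$. Their total is at most
$k$, so $\|C\|_F^2\ge\sum_iw_iy_i$. Within a class the $w_i$ differ by a factor
of at most $(1+\eta)^2$. Moreover $y(S'\cap I_l)=x(I_l)$ for $l>J$, and
$y(S'\cap I_l)\ge x(I_l)-2$ for $l\le J$. Therefore
\[
\|C\|_F^2\ge(1+\eta)^{-2}\sum_iw_ix_i-2J\beta^2\ge(1-O(\eta))\,\omega,
\]
where we used $2J\beta_0^2\le\eta K\beta_0^2\le\eta\omega$.
\end{enumerate}
Thus $\sr(C)\ge(\frac14-O(\eta))\,\omega/\tau^2$, and it remains to take $\eta$
small.
\end{proof}

\section{Relative volume}\label{s_rvol}
The relative volume, introduced in \cite{IS}, is
$\rvol(C)\equiv\vol(C)/\|C\|_2^k$ with $\vol(C)\equiv\prod_j\sigma_j(C)$. We set
it to zero when $\rank(C)<k$. Our no instances make the numerator small and the
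denominator large at the same time.

\begin{theorem}\label{t_rvol}
For every constant $1\le c<2\sqrt e$, approximating the maximal relative volume
within a factor of $c^k$ is NP hard.
\end{theorem}

\begin{proof}
Choose $0<s<2$ and $\theta<1$ with $se^{\theta/2}\ge c$. Apply
Theorem~\ref{t_gap} with the function $(x-s^2)_+$ and the bound $0$, and with
the function $-\ln x$ and the bound $\theta$. The latter is allowed by
(\ref{e_mp}). A yes instance attains $\rvol(C)=1$. In a no instance every $C$
has $\|C\|_2>s$ and $\vol(C)<e^{-\theta k/2}$, hence $\rvol(C)<c^{-k}$.
\end{proof}

\section{Condition numbers}\label{s_cond}
For $2\le p,q\le\infty$ let
$\kappa_{p,q}(C)\equiv\|C\|_{(p)}\|C^\dagger\|_{(q)}$ if $\rank(C)=k$, and
$\kappa_{p,q}(C)\equiv\infty$ otherwise. The condition numbers $\kappa_2$,
$\kappa_F$, $\kappa_{(p)}$, $\kappa_D$ and $\kappa_{D,p}$ of \cite{IS} correspond
to the pairs $(\infty,\infty)$, $(2,2)$, $(p,p)$, $(2,\infty)$ and $(p,\infty)$.

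\begin{theorem}\label{t_cond}
For $2\le p,q\le\infty$ and every constant $\rho\ge1$, approximating the minimum
of $\kappa_{p,q}$ within $\rho$ is NP hard.
\end{theorem}

\begin{proof}
By (\ref{e_mp}) we may apply Theorem~\ref{t_gap} with $f(x)=1/x$ and
$\theta=\rho^2$. A yes instance attains $k^{1/p+1/q}$. In a no instance, every
$C$ of rank $k$ has $\|C\|_F^2=k$ and $\|C^\dagger\|_F^2>\rho^2k$. The
inequality between power means gives $\|C\|_{(p)}\ge k^{1/p}$ and
$\|C^\dagger\|_{(q)}>\rho k^{1/q}$.
\end{proof}

\section{A reduction that controls all singular values}\label{s_red}
We prove the theorem behind all of our lower bounds. After describing the
constraints (Section~\ref{s_lc}) and the matrix (Section~\ref{s_mat}), we
compare its submatrices with random ones (Section~\ref{s_comp}) and conclude
(Section~\ref{s_concl}).

\begin{theorem}\label{t_gap}
Fix finitely many pairs $(f,\theta)$, where $f$ is convex on $(0,\infty)$ and is
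extended to $0$ by its limit, and $\theta<\int f\,d\nu$ is real. For matrices
$A\in\Q^{k\times n}$ of rank $k$ with unit-norm columns, it is NP hard to
distinguish the following cases.
\begin{description}
\item[Yes:] Some $k$ columns of $A$ are orthonormal.
\item[No:] Every submatrix $C$ with $k$ columns satisfies
$\frac1k\sum_jf(\sigma_j(C)^2)>\theta$ for each pair $(f,\theta)$.
\end{description}
\end{theorem}

For $C\in\R^{k\times k}$ and $0\le t\le4$ put
\[
F_t(C)\equiv\frac1k\sum_{j=1}^k\big(t-\sigma_j(C)^2\big)_+ .
\]
The function $\sigma\mapsto(t-\sigma^2)_+$ is monotone and $4$-Lipschitz on
$[0,\infty)$, with values in $[0,4]$. The perturbation inequalities of Weyl and
Mirsky for singular values therefore give
\begin{equation}\label{e_pert}
|F_t(C+E)-F_t(C)|\le4\min\big\{\rank(E)/k,\ \|E\|_F/\sqrt k\big\}.
\end{equation}

\subsection{Label Cover}\label{s_lc}
The PCP theorem \cite{ALMSS} and parallel repetition \cite{Raz}, applied to the
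regular formulas of \cite[Section 2]{Feige}, give the following. For every
$\delta>0$ there are constants $d_1$, $d_2$ and $R$ for which this problem is NP
hard.
\begin{quote}
\emph{Instance:} A bipartite graph with degree $d_1$ on one side $\mathcal U$
and degree $d_2$ on the other side $\mathcal W$, and a map
$\pi_e:\{1,\dots,R\}\to\{1,\dots,R\}$ for every edge. A labeling $\ell$ of the
vertices satisfies the edge $e=(u,w)$ if $\pi_e(\ell(w))=\ell(u)$.

\emph{Task:} Decide whether some labeling satisfies all edges (yes), or every
labeling satisfies at most a fraction $\delta$ of them (no).
\end{quote}

Let $D\ge4$ be a power of $4$ and $\delta\equiv D^{-12}$. A \emph{star} $c$ is a
sequence of edges $e_1,\dots,e_D$, not necessarily distinct, with a common
endpoint in $\mathcal U$. Their endpoints in $\mathcal W$ are
$w_1(c),\dots,w_D(c)$. A labeling $\ell$ of these vertices is \emph{admissible}
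for $c$ if $\pi_{e_r}(\ell(w_r(c)))$ does not depend on $r$. The pair $(c,r)$ is
a \emph{slot} of the vertex $w_r(c)$. Every $w\in\mathcal W$ has
$T\equiv Dd_2d_1^{D-1}$ slots.

\begin{lemma}\label{l_list}
In a no instance, give each $w\in\mathcal W$ a list $\mathcal L_w$ of at most
$D^3$ labels. Call a star $c$ \emph{exceptional} if some admissible labeling has
$\ell(w_r(c))\in\mathcal L_{w_r(c)}$ for two different $r$. Then at most a
fraction $D^{-4}$ of the stars is exceptional.
\end{lemma}

\begin{proof}
Pick a random $u\in\mathcal U$ and two independent random edges $e=(u,w)$ and
$e'=(u,w')$. Let $\zeta$ be the probability that $\pi_e(\mathcal L_w)$ meets
$\pi_{e'}(\mathcal L_{w'})$. The fraction of exceptional stars is at most
$D^2\zeta$.

Label each $w$ by a random element of its list. Independently, label each $u$
by a random element of $\pi_{e'}(\mathcal L_{w'})$ for a random edge
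$e'=(u,w')$. Use any label when the list is empty. The expected fraction of
satisfied edges is at least $\zeta D^{-6}$. Hence
$\zeta\le D^6\delta=D^{-6}$.
\end{proof}

\subsection{Construction of the matrix}\label{s_mat}
Let $L$ be a large constant, $h\equiv TL$ and $k\equiv|\mathcal W|h$. Then $k$
is also $DL$ times the number of stars. Split $\R^k$ into one block $\R^h$ for
each $w\in\mathcal W$.

For every vertex $w$ and label $b$ take a matrix $U_{w,b}\in SO(h)$, to be
specified in Lemma~\ref{l_derand}. Index its columns by the triples $(c,r,i)$,
where $(c,r)$ is a slot of $w$ and $1\le i\le L$, so that each slot owns $L$
consecutive columns. Let $u_{c,r,i,b}\in\R^k$ be column $(c,r,i)$ of $U_{w,b}$,
placed in block $w=w_r(c)$.

Let $H$ be an orthogonal $D\times D$ matrix with the rational entries
$\pm D^{-1/2}$, that is, a scaled Hadamard matrix. The columns of $A$ are
\begin{equation}\label{e_col}
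a_{c,s,\ell,i}\equiv\sum_{r=1}^DH_{rs}\,u_{c,r,i,\ell(w_r(c))},
\end{equation}
for all stars $c$, all labelings $\ell$ admissible for $c$, $1\le s\le D$ and
$1\le i\le L$.

Any two vectors $u$ in (\ref{e_col}) lie in different blocks or are different
columns of one orthogonal matrix. Thus $A$ has unit-norm columns. If a labeling
$\ell$ satisfies all edges, it is admissible for all stars, and the $k$ vectors
$u_{c,r,i,\ell(w_r(c))}$ form an orthonormal basis. Since $H$ is orthogonal, so
do the $k$ corresponding columns of $A$. This settles the yes case.

Write (\ref{e_col}) as $A=UY$, where $U\in\R^{k\times kR}$ has the columns
$u_{c,r,i,b}$. The matrix $Y$ does not depend on the $U_{w,b}$. It is block
diagonal, with at most $DR^D$ unit-norm columns in the block of each pair
$(c,i)$. Therefore
\begin{equation}\label{e_bound}
\|Y\|_2^2\le DR^D,\qquad \|U\|_2^2=R,\qquad \|A\|_2^2\le K\equiv DR^{D+1}.
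\end{equation}

\subsection{Comparison with random matrices}\label{s_comp}
We use two random versions of $U$. In $\widehat U$, the $U_{w,b}$ are replaced
by independent Haar distributed matrices $\widehat U_{w,b}\in SO(h)$. In
$\Omega$, they are replaced by independent matrices $\Omega_{w,b}$ with
independent $N(0,1/h)$ entries. Throughout this section $S$ ranges over all sets
of $k$ column indices, and $t$ over $[0,4]$. The phrase ``for large $L$'' refers
to a bound that depends on $D$ and $\epsilon$ but not on the instance.

\begin{lemma}\label{l_derand}
Let $\epsilon>0$. For fixed large $L$, rational matrices $U_{w,b}\in SO(h)$ can
be chosen in polynomial time so that
$|F_t(UY_S)-\E F_t(\widehat UY_S)|\le\epsilon$ for all $S$ and $t$.
\end{lemma}

\begin{proof}
On $[0,K]$, the functions $(t-x)_+$ are uniformly approximated within
$\epsilon/3$ by polynomials of one degree $q$ with bounded coefficients. By
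(\ref{e_bound}) it suffices to achieve, for a small constant $\epsilon'$,
\begin{equation}\label{e_mom}
\big|\trace(CC^T)^j-\E\trace(\widehat C\widehat C^T)^j\big|\le\epsilon'k,
\qquad 1\le j\le q,
\end{equation}
where $C=UY_S$ and $\widehat C=\widehat UY_S$. Implied constants below depend
only on $D$ and $q$.

For $\gamma=(c,s,\ell)$, collect the $L$ columns $a_{c,s,\ell,i}$ in a matrix
$A_\gamma$. Let the diagonal $0/1$ matrix $P_\gamma$ mark those in $S$. Then
\begin{equation}\label{e_walk}
\trace(CC^T)^j=\sum_{\gamma_1,\dots,\gamma_j}
\trace\prod_{l=1}^jA_{\gamma_l}P_{\gamma_l}A_{\gamma_l}^T .
\end{equation}
A term vanishes unless consecutive stars share a vertex of $\mathcal W$. This
leaves $O(|\mathcal W|)$ terms, and each involves only vertices at mutual
distance at most $2q$.

Color $\mathcal W$ greedily with $O(1)$ colors so that distinct vertices at
distance at most $2q$ differ in color. Take one matrix $V_{\chi,b}\in SO(h)$ for
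each color $\chi$ and label $b$, and set $U_{w,b}\equiv V_{\chi(w),b}$. If the
$V_{\chi,b}$ are independent and Haar distributed, every term in (\ref{e_walk})
has the same expectation as for $\widehat U$.

By (\ref{e_col}), each term is a linear combination, with $O(1)$ coefficients of
modulus at most $1$, of expressions
\begin{equation}\label{e_word}
\trace\prod_{l=1}^jV_l'P_l(V_l'')^T .
\end{equation}
Here $P_l$ is a diagonal $0/1$ matrix of order $L$, and each of $V_l'$ and
$V_l''$ is one of the $T$ blocks of $L$ consecutive columns of some
$V_{\chi,b}$. The list of all such expressions has length $2^{O(L)}$ and does
not depend on the instance. Each is a $2q\sqrt L$-Lipschitz function of the
tuple $(V_{\chi,b})$ in the Frobenius norm.

A $\Lambda$-Lipschitz function of independent Haar matrices in $SO(h)$ deviates
from its mean by $y$ or more with probability at most
$2\exp(-c_0hy^2/\Lambda^2)$, where $c_0>0$ is absolute
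\cite[Theorem 5.17]{Meckes}. With $y=\epsilon''L$ the exponent is of order
$L^2$. For large $L$, a union bound gives a tuple for which all expressions
(\ref{e_word}) are at distance less than $\epsilon''L$ from their means. Rational
matrices are dense in $SO(h)$ by the Cayley transform, so the tuple can be taken
rational. It is a fixed finite object and is built into the reduction. The left
side of (\ref{e_mom}) is now $O(|\mathcal W|\epsilon''L)$, which is at most
$\epsilon'k$ for small $\epsilon''$.
\end{proof}

The next lemma is the only place where the no case is used.

\begin{lemma}\label{l_couple}
In a no instance,
$|\E F_t(\widehat UY_S)-\E F_t(\Omega Y_S)|\le22/\sqrt D$ for all $S$ and $t$.
\end{lemma}

\begin{proof}
Fix $S$. Row $(c,r,i,b)$ of $Y_S$ \emph{belongs} to the vertex $w=w_r(c)$ and to
the pair $(w,b)$. Each column of $Y_S$ has $D$ nonzero entries, so there are at
most $kD$ nonzero rows.

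Call $w$ \emph{heavy} if more than $D^2h$ nonzero rows belong to it. At most
$|\mathcal W|/D$ vertices are heavy. Give them empty lists. For any other $w$,
let $\mathcal L_w$ contain the labels $b$ for which more than $h/D$ nonzero rows
belong to $(w,b)$. Then $|\mathcal L_w|\le D^3$, and Lemma~\ref{l_list} applies.

Split $Y_S=Y_1+Y_2+Y_3+Y_4$ by distributing its nonzero rows as follows, and put
$E_j\equiv(\widehat U-\Omega)Y_j$. The first three estimates hold for any
coupling of $\widehat U$ and $\Omega$.
\begin{enumerate}
\item \emph{Rows of heavy vertices.} The range of $E_1$ lies in the heavy
blocks, so $\rank(E_1)\le k/D$.

\item \emph{Rows with $b\in\mathcal L_w$ and $c$ exceptional.} At most $D^{-4}k$
triples $(c,r,i)$ occur, each with at most $D^3$ labels. So
$\rank(E_2)\le k/D$.

\item \emph{Rows with $b\in\mathcal L_w$ and $c$ not exceptional.} Each column
of $Y_3$ has at most one nonzero entry, of modulus $D^{-1/2}$. The columns of
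$\widehat U-\Omega$ have expected squared norm at most $4$. So
$\E\|E_3\|_F^2\le4k/D$.

\item \emph{All other nonzero rows.} They belong to pairs $(w,b)$ with
$1\le q\le h/D$ nonzero rows. For such a pair let $\Omega'$ be the corresponding
$h\times q$ submatrix of $\Omega_{w,b}$, with polar decomposition $\Omega'=QP$.
The factor $Q$ is uniformly distributed among matrices with orthonormal columns.
Since $q<h$, we can couple $\widehat U_{w,b}$ with $\Omega_{w,b}$ so that its
corresponding submatrix equals $Q$. We do this independently for all such
pairs. Then
\[
\E\,(Q-\Omega')^T(Q-\Omega')=\E(P-I)^2\preceq\E(P^2-I)^2
=\frac{q+1}hI\preceq\frac2DI .
\]
A column of $Y_4$ has norm at most $1$ and uses at most one label per vertex.
So $\E\|E_4\|_F^2\le2k/D$.
\end{enumerate}
By (\ref{e_pert}), the two expectations differ by at most
$8/D+4(2+\sqrt2)/\sqrt D\le22/\sqrt D$.
\end{proof}

\begin{lemma}\label{l_gauss}
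Let $\epsilon>0$. For large $L$,
$\E F_t(\Omega Y_S)\ge\int(t-x)_+\,d\nu-\epsilon$ for all $S$ and $t$.
\end{lemma}

\begin{proof}
Put $Z\equiv\Omega Y_S$ and
$X\equiv\left[\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right]$. Then
$X=\sum_ig_iM_i$ with independent standard normal variables $g_i$ and symmetric
matrices $M_i$ of order $d=2k$. We have $\E\,\Omega^T\Omega=I$ and
$\E\,\Omega\Omega^T=RI$, and the entries of $\Omega$ are independent with
variance at most $1/h$. Together with (\ref{e_bound}) this gives
\[
\tfrac1d\,\E\trace X^2=1,\qquad \|\E X^2\|_2\le K,\qquad
\|\operatorname{Cov}(X)\|_2\le2K/h,
\]
where $\operatorname{Cov}(X)$ is the covariance matrix of the entries of $X$.

Let $\mu$ be the spectral distribution of the free model $\sum_iM_i\otimes s_i$,
see Section~\ref{s_free}. Its second moment is $1$. By
\cite[Corollary 2.9]{BBH}, there is an absolute constant $c_1$ such that
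\[
\Big|\tfrac1d\,\E\trace\varphi(X)-\int\varphi\,d\mu\Big|
\le c_1\|\E X^2\|_2\,\|\operatorname{Cov}(X)\|_2\,\|\varphi\|_{W^{6,1}}
\]
for all $\varphi$ in the Sobolev space $W^{6,1}(\R)$. The functions $(t-x^2)_+$
are $4$-Lipschitz and supported in $[-2,2]$. Mollification approximates them
uniformly within $\epsilon/3$ by functions whose $W^{6,1}$ norms are bounded in
terms of $\epsilon$. The eigenvalues of $X$ are $\pm\sigma_j(Z)$, and $h=TL$.
Hence $\E F_t(Z)\ge\int(t-x^2)_+\,d\mu-\epsilon$ for large $L$. Now apply
Lemma~\ref{l_free} in Section~\ref{s_free}.
\end{proof}

\subsection{Proof of Theorem~\ref{t_gap}}\label{s_concl}
Consider one pair $(f,\theta)$. By monotone convergence, the maximum
$\tilde f\le f$ of finitely many supporting lines of $f$ at points of $(0,4)$
can be chosen with $\int\tilde f\,d\nu>\theta$. It has the form
\[
\tilde f(x)=b_0+b_1x+\sum_lc_l(t_l-x)_+,\qquad c_l\ge0,\quad 0<t_l<4 .
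\]
Choose $\epsilon>0$ so that $\int\tilde f\,d\nu-3\epsilon\sum_lc_l>\theta$ for
each of the pairs. Then choose $D$ with $22/\sqrt D\le\epsilon$, and finally $L$
large enough for Lemmas \ref{l_derand} and~\ref{l_gauss}. All of these are
constants, so $A$ is rational and is built in polynomial time.

The yes case was checked in Section~\ref{s_mat}. In the no case, Lemmas
\ref{l_derand}--\ref{l_gauss} give $F_t(C)\ge\int(t-x)_+\,d\nu-3\epsilon$ for
every $C$ and $t$. The numbers $\sigma_j(C)^2$ have mean $1$, as does $\nu$.
Hence
\[
\frac1k\sum_jf(\sigma_j(C)^2)\ge\frac1k\sum_j\tilde f(\sigma_j(C)^2)
\ge\int\tilde f\,d\nu-3\epsilon\sum_lc_l>\theta .
\]
If $\rank(A)<k$, the instance is recognized as a no instance in polynomial time.
So the problem remains hard for matrices of rank $k$. \qed

\section{An extremal property of the Marchenko--Pastur law}\label{s_free}
We show that, among all free models with a given second moment, the scalar one
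has the least spread out squared spectrum.

Let $M_i$ be finitely many real symmetric matrices of order $d$, and let $s_i$
be free standard semicircular elements with respect to a tracial state $\tau$.
The \emph{free model} $X_{\rm free}\equiv\sum_iM_i\otimes s_i$ has a symmetric,
compactly supported spectral distribution $\mu$ with second moment
$\frac1d\trace\sum_iM_i^2$. We need only the following standard facts
\cite{HRS}. For $\im z<0$, the $d\times d$ matrix
$G(z)\equiv(\mathrm{id}\otimes\tau)(z-X_{\rm free})^{-1}$ is analytic, the matrix
$\im G\equiv(G-G^*)/(2\mathrm i)$ is positive definite, and $zG(z)\to I$ as
$z\to\infty$. Furthermore
\begin{equation}\label{e_dyson}
G^{-1}+\sum_iM_iGM_i=zI,\qquad
g(z)\equiv\tfrac1d\trace G(z)=\int\frac{d\mu(s)}{z-s}.
\end{equation}

\begin{lemma}\label{l_free}
If $\int s^2\,d\mu=1$, then $\int(t-s^2)_+\,d\mu(s)\ge\int(t-x)_+\,d\nu(x)$ for
all $t\ge0$.
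\end{lemma}

\begin{proof}
Let $z=x-\mathrm iy$ with $y>0$. Diagonalizing the Hermitian matrices $\re G$
and $\im G$ simultaneously by congruence gives
\[
G=W^*\diag(u_j+\mathrm i)\,W,\qquad u_j=\cot\theta_j,\quad 0<\theta_j<\pi,
\]
with $W$ nonsingular. Put
\[
\bar\theta\equiv\frac1d\sum_j\theta_j,\qquad p_j\equiv\frac1{1+u_j^2},\qquad
q_j\equiv(WW^*)_{jj}>0,\qquad E_{jl}\equiv\sum_i|(WM_iW^*)_{jl}|^2 .
\]
The matrix $(E_{jl})$ is symmetric and nonnegative. Multiply (\ref{e_dyson}) by
$W$ on the left and by $W^*$ on the right. The imaginary and real parts of the
diagonal entries are
\begin{equation}\label{e_diag}
\sum_lE_{jl}=p_j-yq_j,\qquad p_ju_j+\sum_lE_{jl}u_l=xq_j .
\end{equation}

\emph{Step 1: two identities.} Sum the second equation in (\ref{e_diag}) over
$j$ and insert the first. This gives $x\sum_jq_j+y\sum_jq_ju_j=2\sum_jp_ju_j$.
Since $\trace G=\sum_jq_j(u_j+\mathrm i)$ and $2p_ju_j=\sin2\theta_j$,
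\begin{equation}\label{e_id1}
\im(\bar zg)=\frac1d\sum_j\sin2\theta_j .
\end{equation}
Next, $\det G=|\det W|^2\prod_j(u_j+\mathrm i)$, and $\bar\theta$ is continuous
in $z$. So $\bar\theta$ is the imaginary part of an analytic branch $\Lambda$ of
$\frac1d\log\det G$. Equation (\ref{e_dyson}) implies
$zg-1=\frac1d\trace\sum_iGM_iGM_i$. Differentiating, and using (\ref{e_dyson})
again, we obtain
\[
(zg)'=\tfrac2d\trace\big(G'(zI-G^{-1})\big)=2zg'-2\Lambda' .
\]
Thus $2\Lambda'=(zg)'-2g$, so $2\Lambda-zg+2\int\log(z-s)\,d\mu(s)$ is constant.
Let $z=-\mathrm iy$ with $y\to\infty$. Then $\theta_j\to\pi/2$, $zg\to1$ and
$\arg(z-s)\to-\pi/2$, so the constant is real. Hence
\begin{equation}\label{e_id2}
2\bar\theta=\im(zg)-2\int\arg(z-s)\,d\mu(s).
\end{equation}

\emph{Step 2: a tangent inequality.} We claim that for $x>0$ and $0<\phi<\pi$,
\begin{equation}\label{e_tan}
\frac1d\sum_j\sin2\theta_j\le\sin\phi+(2\bar\theta-\phi)\cos\phi .
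\end{equation}
With $H(\omega)\equiv\sin\phi+(\omega-\phi)\cos\phi-\sin\omega$, the claim is
$\sum_jH(2\theta_j)\ge0$. Concavity of the sine gives $H\ge0$ on $[0,\pi]$. If
$\cos\phi\ge0$, then also $H\ge0$ on $[\pi,2\pi]$, and we are done.

Let $\cos\phi<0$. Since $H'\ge0$ on $[\phi,2\pi-\phi]$, we have $H\ge0$ on
$[0,2\pi-\phi]$. Also $H(\omega)+H(2\pi-\omega)=2H(\pi)\ge0$. Define
\[
\psi(u)\equiv(1+u^2)\,H(\pi-2\arctan u),\qquad u_0\equiv\cot(\phi/2)>0,
\]
so that $H(2\theta_j)=p_j\psi(u_j)$. The two properties of $H$ say that
$\psi\ge0$ on $[-u_0,\infty)$ and that $\psi(u)+\psi(-u)\ge0$ for all $u$. Let
$\xi\equiv\psi$ on $[u_0,\infty)$ and $\xi\equiv0$ elsewhere. Then
\[
\psi(u)\ge\xi(u)-\xi(-u)\qquad\text{for all }u\in\R .
\]
The point $u_0$ is a zero and a local minimum of $\psi$, and
$\psi'''(u)=-8\cos\phi/(1+u^2)^2>0$. Therefore $\xi$ is nonnegative,
nondecreasing and convex, with $\xi(0)=0$.

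By (\ref{e_diag}), $-u_j\le\sum_l(E_{jl}/p_j)u_l$, and the weights $E_{jl}/p_j$
sum to at most $1$. Jensen's inequality gives
$p_j\xi(-u_j)\le\sum_lE_{jl}\xi(u_l)$. Sum over $j$ and use
$\sum_jE_{jl}\le p_l$ to get $\sum_jp_j\xi(-u_j)\le\sum_lp_l\xi(u_l)$. Hence
$\sum_jp_j\psi(u_j)\ge0$, which proves (\ref{e_tan}).

\emph{Step 3: a differential inequality.} For $0<x<2$ take
$\phi\equiv2\arccos(x/2)$, and put $N(x)\equiv\mu((x,\infty))$. Insert
(\ref{e_id1}) and (\ref{e_id2}) into (\ref{e_tan}) and let $y\to0$. The measures
$\im g\,dx$ converge weakly to $\pi\mu$. The functions $y\re g$ and
$\int\arg(z-s)\,d\mu(s)$ are bounded and converge almost everywhere to $0$ and
$-\pi N(x)$. So, as measures on $(0,2)$,
\begin{equation}\label{e_meas}
\pi x(1-\cos\phi)\,d\mu(x)\le
\big(\sin\phi-\phi\cos\phi+2\pi N(x)\cos\phi\big)\,dx .
\end{equation}
In particular, $N$ is locally Lipschitz on $(0,2)$.

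The semicircle law has density $\sin\phi/(\pi x)$ and tail
$N_0(x)=(\phi-\sin\phi)/(2\pi)$ on $(0,2)$, so it satisfies (\ref{e_meas}) with
equality. Subtract this equality and use $\cos\phi=x^2/2-1$. For
$\Delta\equiv N-N_0$ we obtain
\[
x(4-x^2)\,\Delta'(x)\ge(4-2x^2)\,\Delta(x)
\]
almost everywhere on $(0,2)$. In other words, $\Delta(x)/(x\sqrt{4-x^2})$ is
nondecreasing there.

\emph{Step 4: one sign change.} For $x\ge2$ we have $N_0=0$ and $\Delta\ge0$. By
Step 3 there is an $x_0\in[0,2]$ with $\Delta\le0$ on $(0,x_0)$ and
$\Delta\ge0$ on $(x_0,\infty)$. Both laws are symmetric with second moment $1$,
so $\int_0^\infty x\Delta\,dx=0$. Hence $\int_0^{\sqrt t}x\Delta\,dx\le0$ for
all $t\ge0$. The lemma follows from
\[
\int(t-s^2)_+\,d\mu(s)=t-4\int_0^{\sqrt t}xN(x)\,dx
\]
and the same identity for the semicircle law.
\end{proof}

\section{Rounding with cardinality constraints}\label{s_round}
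We analyze the extraction of a coefficient from a stable polynomial
(Lemma~\ref{l_coef}), and derive the rounding procedure from it
(Lemma~\ref{l_round}).

A real polynomial $p$ is \emph{stable} if it does not vanish when all variables
have positive imaginary part. In one variable this means that all roots are
real. Differentiating, fixing a variable at a real value, and taking limits of
bounded degree all produce a stable polynomial or zero \cite[Section 2]{Wagner}.
So does the extraction of a coefficient. A real point $v$ is \emph{above the
roots} of $p$ if $p(v')>0$ for all $v'\ge v$. For stable $p$, the barrier
functions $\Phi_p^i\equiv\partial_ip/p$ are nonnegative and nonincreasing in
every coordinate above the roots \cite[Section 5]{MSS}.

We also use the univariate barrier step from \cite[Proposition 3.1]{Rav}. Say
that a real-rooted polynomial $f$ has property $(b,\varphi)$ if $f>0$ on
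$[b,\infty)$ and $f'(b)<\varphi f(b)$. In that case
\begin{equation}\label{e_uni}
f>0\text{ on }[b-\tfrac1\varphi,\infty),\quad\text{and}\quad
f'\text{ has property }(b-\tfrac1\varphi,\varphi)\text{ if }\deg f\ge1 .
\end{equation}
Indeed, every root $\rho$ satisfies $1/(b-\rho)<\varphi$, which gives the first
statement. For the second, put $b'\equiv b-1/\varphi$. The function $r=f/f'$ is
concave to the right of the roots, so
\[
\frac1\varphi<r(b)\le r(b')+\frac{r'(b')}\varphi
=\frac1\varphi+r(b')\Big(1-\frac{f''(b')}{\varphi f'(b')}\Big).
\]

\begin{lemma}\label{l_coef}
Let $p(v,t)$ be stable, where $t$ is a single variable, and let $(v_0,1)$ be
above its roots. Suppose that the coefficient $\tilde p(v)$ of $t^r$ is not the
zero polynomial.
\begin{enumerate}
\item If $\Phi_p^t(v_0,1)<r+1$, then $v_0$ is above the roots of $\tilde p$.
\item If $\Phi_p^t(v_0,1)<r-1$, then in addition
$\Phi_{\tilde p}^i(v_0)\le\Phi_p^i(v_0,1)$ for every coordinate $i$ of $v$.
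\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $v\ge v_0$ and $f(t)\equiv p(v,t)$. The barrier functions are bounded on
the orthant above $(v_0,1)$. So $p(v,t)/p(v_0,t)$ stays between two positive
constants for $t\ge1$. The degree of $f$ is thus the same for all $v\ge v_0$. It
must then equal the degree of $p$ in $t$, which is at least $r$.

By monotonicity, $f$ has property $(1,r+1)$. After $r$ applications of
(\ref{e_uni}), $f^{(r)}$ has property $(\frac1{r+1},r+1)$. Hence
$r!\,\tilde p(v)=f^{(r)}(0)>0$.

2. Here $r\ge2$. Let $f(t)\equiv p(v_0,t)$ and
$g(t)\equiv\partial_ip(v_0,t)$. Stability implies $\im\Phi_p^i\le0$ when all
variables lie in the upper half plane. By continuity, $\im(g/f)\le0$ for
$\im t>0$. The real rational function $g/f$ is also bounded as $t\to+\infty$.
Therefore
\[
\frac{g(t)}{f(t)}=c+\sum_l\frac{c_l}{t-\rho_l},\qquad c_l\ge0,
\]
where the $\rho_l<1$ are roots of $f$. With $f_l(t)\equiv f(t)/(t-\rho_l)$ we get
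\[
\Phi_{\tilde p}^i(v_0)=\frac{g^{(r)}(0)}{f^{(r)}(0)}
=c+\sum_lc_l\frac{f_l^{(r)}(0)}{f^{(r)}(0)} .
\]
Each $f_l$ has degree at least $r-1$ and property $(1,r-1)$. By (\ref{e_uni}),
$f_l^{(r-1)}$ has property $(0,r-1)$, so $f_l^{(r)}(0)\le rf_l^{(r-1)}(0)$. Thus
\[
f^{(r)}(0)=rf_l^{(r-1)}(0)-\rho_lf_l^{(r)}(0)\ge(1-\rho_l)f_l^{(r)}(0),
\]
and $\Phi_{\tilde p}^i(v_0)\le c+\sum_lc_l/(1-\rho_l)=\Phi_p^i(v_0,1)$.
\end{proof}

\begin{lemma}\label{l_round}
Let $A\in\Q^{m\times n}$, a positive semidefinite $B\in\Q^{m\times m}$, rational
weights $x\in[0,1]^n$ and rational $\alpha,\beta>0$ satisfy
\[
\Big\|B+\sum_ix_ia_ia_i^T\Big\|_2\le\alpha^2,\qquad
\|a_i\|_2\le\beta\quad\text{for all }i .
\]
Let $I_1,\dots,I_J$ partition $\{1,\dots,n\}$, and let $k_j\ge0$ be integers with
\[
k_j<x(I_j)-1\quad\text{for }j<J,\qquad k_J<x(I_J)+1 .
\]
For fixed $J$, one can find in polynomial time a set $S$ with $|S\cap I_j|=k_j$
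for all $j$ and $\|B+A_SA_S^T\|_2\le(\alpha+\beta)^2$.
\end{lemma}

\begin{proof}
The inequalities for the $k_j$ are strict. After deleting the indices with
$x_i=0$ and shrinking $x$ slightly, we may assume $0<x_i<1$. Put
\[
\gamma\equiv1+\beta/\alpha,\qquad z_0\equiv(\alpha+\beta)^2,\qquad
r_j\equiv|I_j|-k_j\ge0,\qquad X\equiv\diag(\gamma x_i).
\]
Let $j(i)$ be the class of $i$, and $d_i\equiv\gamma x_i+(1-x_i)t_{j(i)}$.
Consider
\begin{align}
p(z,t_1,\dots,t_J)&\equiv
\det\begin{bmatrix}zI-B&AX^{1/2}\\X^{1/2}A^T&\diag(d_i)\end{bmatrix}\notag\\
&=\sum_S\ \prod_{i\in S}\gamma x_i\prod_{i\notin S}(1-x_i)t_{j(i)}\ 
\det(zI-B-A_SA_S^T).\label{e_p}
\end{align}
The expansion follows from multilinearity in the diagonal terms
$(1-x_i)t_{j(i)}$ and from Schur complements. The polynomial $p$ is stable,
because the matrix has positive definite imaginary part when all variables have
positive imaginary part. The coefficient $q(z)$ of $\prod_jt_j^{r_j}$ is a
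positive combination of the polynomials $\det(zI-B-A_SA_S^T)$, over the sets $S$
with the prescribed cardinalities. In particular $q\ne0$.

\emph{The roots of $q$ are below $z_0$.} We have $p=\det(M)\prod_id_i$ with
\[
M\equiv zI-B-\sum_i\frac{\gamma x_i}{d_i}a_ia_i^T .
\]
At the point $(z_0,1,\dots,1)$ we have $d_i=1+(\gamma-1)x_i\ge1$ and
$M\succeq(z_0-\gamma\alpha^2)I=\beta(\alpha+\beta)I$. So the matrix in
(\ref{e_p}) is positive definite there, and the point is above the roots of $p$.
Furthermore $\gamma a_i^TM^{-1}a_i\le\gamma-1$, so that
\[
\Phi_p^{t_j}=\sum_{i\in I_j}\frac{1-x_i}{d_i}
\Big(1+\frac{\gamma x_i}{d_i}a_i^TM^{-1}a_i\Big)
\le\sum_{i\in I_j}(1-x_i)=|I_j|-x(I_j).
\]
This is less than $r_j-1$ for $j<J$, and less than $r_J+1$ for $j=J$. Extract
the coefficients of $t_1^{r_1},\dots,t_J^{r_J}$ in this order. By
Lemma~\ref{l_coef}, the first $J-1$ extractions keep the point above the roots
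and do not increase the remaining barrier functions. The last one shows that
$q>0$ on $[z_0,\infty)$.

\emph{Finding $S$.} Decide for $i=1,\dots,n$ whether $i\in S$. Restrict the sum
$q$ to the sets that agree with the decisions so far. We maintain that it is
nonzero and has all roots below $z_0$.

Split $q=q_0+q_1$ according to whether $i\in S$. Every nonnegative combination
of $q_0$ and $q_1$ is real-rooted or zero. Indeed, it is a coefficient of the
polynomial (\ref{e_p}) with the numbers $\gamma x_l$ and $1-x_l$ replaced by
other nonnegative numbers, and that polynomial is stable or zero. Since
$q(z_0)>0$, some $b\in\{0,1\}$ has $q_b(z_0)>0$. The polynomials on the segment
from $q$ to $q_b$ are real-rooted, have degree $m$, and are positive at $z_0$.
No root can cross $z_0$ along this segment, so we may continue with $q_b$.

After $n$ steps, $q$ is a positive multiple of $\det(zI-B-A_SA_S^T)$ for a single
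set $S$, which is the required one.

Finally, each number $q_b(z_0)$ is a coefficient of a polynomial of degree at
most $n$ in $t_1,\dots,t_J$. It is found by interpolation from $(n+1)^J$
determinants as in (\ref{e_p}). These can be computed in rational arithmetic,
because replacing the off-diagonal blocks by $AX$ and $A^T$ does not change the
determinant.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AS} A.~A. Ageev and M.~I. Sviridenko, \emph{Pipage rounding: a new
method of constructing algorithms with proven performance guarantee}, J. Comb.
Optim., 8 (2004), pp.~307--328.

\bibitem{AEK} O.~H. Ajanki, L.~Erd\H{o}s, and T.~Kr\"uger, \emph{Stability of
the matrix Dyson equation and random matrices with correlations}, Probab. Theory
Related Fields, 173 (2019), pp.~293--373.

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy,
\emph{Proof verification and the hardness of approximation problems}, J. ACM, 45
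(1998), pp.~501--555.

\bibitem{BBH} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel, \emph{Matrix
concentration inequalities and free probability}, Invent. Math., 234 (2023),
pp.~419--487. arXiv:2108.06312.

\bibitem{CM09} A.~\c{C}ivril and M.~Magdon-Ismail, \emph{On selecting a maximum
volume sub-matrix of a matrix and related problems}, Theoret. Comput. Sci., 410
(2009), pp.~4801--4811.

\bibitem{CM13} A.~\c{C}ivril and M.~Magdon-Ismail, \emph{Exponential
inapproximability of selecting a maximum volume sub-matrix}, Algorithmica, 65
(2013), pp.~159--176.

\bibitem{EJ} E.~Ezeunala and H.~Jiang, \emph{Kadison--Singer in deterministic
polynomial time}, 2026. arXiv:2609.17266.

\bibitem{Feige} U.~Feige, \emph{A threshold of $\ln n$ for approximating set
cover}, J. ACM, 45 (1998), pp.~634--652.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric
Algorithms and Combinatorial Optimization}, Springer, Berlin, 1988.

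\bibitem{HRS} J.~W. Helton, R.~Rashidi Far, and R.~Speicher,
\emph{Operator-valued semicircular elements: solving a quadratic matrix equation
with positivity constraints}, Int. Math. Res. Not., 2007. arXiv:math/0703510.

\bibitem{IS} I.~C.~F. Ipsen and A.~K. Saibaba, \emph{Many (most?) column subset
selection criteria are NP hard for a few columns}, 2025. arXiv:2511.02740.

\bibitem{JSS} A.~Jadbabaie, A.~Saberi, and S.~Sra, \emph{Kadison--Singer
partitions and Bilu--Linial graph signings in polynomial time}, 2026.
arXiv:2609.23855.

\bibitem{KN} S.~Karlin and A.~Novikoff, \emph{Generalized convex inequalities},
Pacific J. Math., 13 (1963), pp.~1251--1279.

\bibitem{Kat} T.~Kathuria, \emph{A walk from free probability to matrix
discrepancy II: Weaver's problem and the Kadison--Singer conjecture}, 2026.
arXiv:2609.18913.

\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan, \emph{The
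polynomial solvability of convex quadratic programming}, USSR Comput. Math.
Math. Phys., 20 (1980), pp.~223--228.

\bibitem{LWZ} L.~C. Lau, R.~Wang, and H.~Zhou, \emph{Experimental design using
interlacing polynomials}, 2024. arXiv:2410.11390.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, \emph{Interlacing
families II: mixed characteristic polynomials and the Kadison--Singer problem},
Ann. of Math., 182 (2015), pp.~327--350.

\bibitem{MSS3} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava,
\emph{Interlacing families III: sharper restricted invertibility estimates},
2017. arXiv:1712.07766.

\bibitem{Meckes} E.~S. Meckes, \emph{The Random Matrix Theory of the Classical
Compact Groups}, Cambridge University Press, Cambridge, 2019.

\bibitem{NST} A.~Nikolov, M.~Singh, and U.~Tantipongpipat, \emph{Proportional
volume sampling and approximation algorithms for $A$-optimal design}, Math.
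Oper. Res., 47 (2022), pp.~847--877.

\bibitem{Rav} M.~Ravichandran, \emph{Principal submatrices, restricted
invertibility and a quantitative Gauss--Lucas theorem}, 2016. arXiv:1609.04187.

\bibitem{Raz} R.~Raz, \emph{A parallel repetition theorem}, SIAM J. Comput., 27
(1998), pp.~763--803.

\bibitem{Sku} M.~Skutella, \emph{Convex quadratic and semidefinite programming
relaxations in scheduling}, J. ACM, 48 (2001), pp.~206--242.

\bibitem{Wagner} D.~G. Wagner, \emph{Multivariate stable polynomials: theory and
applications}, Bull. Amer. Math. Soc., 48 (2011), pp.~53--84.

\end{thebibliography}
\end{document}
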